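# Simultaneous Sparse Approximants and Neural Networks

Claude

*Autonomous unpublished manuscript*

Let $K$ be a bounded subset of a Banach space. Suppose that any $n$ elements of $K$ have a linear combination with $\sum|a_i|=1$ and norm less than $\gamma$. We prove that from every expansion $f=\sum c_i\phi_i$, $\phi_i\in K$, $\sum|c_i|=1$, one can select $O(n)$ elements whose linear combinations approximate, with error $O(\gamma)$, all the sums $\sum g_ic_i\phi_i$ with $|g_i|\le1$. The constants are absolute, and the same holds for integrals. The result contains Makovoz's estimate $O(\varepsilon_n(K)n^{-1/2})$ for the single element $f$ and, up to constants, is sharp for every $K$. For neural networks it gives one hidden layer that attains the optimal uniform rate for all functions having bounded density with respect to a given measure.

## 1

Let $K$ be a bounded subset of a real Banach space $X$, and put $K^c:=\overline{\operatorname{conv}(K\cup(-K))}$. Write $\varepsilon_n(K)$ for the infimum of those $\varepsilon$ for which $K$ is a union of $n$ sets of diameter $\le\varepsilon$. We want to shorten an expansion
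$$f=\sum_i c_i\phi_i,\qquad \phi_i\in K,\qquad \sum_i|c_i|=1. \tag{1}$$
In a Hilbert space, Maurey's argument [13] keeps $n$ terms and makes an error $O(n^{-1/2})$. Makovoz [8] obtained the error $O(\varepsilon_n(K)n^{-1/2})$ with $O(n)$ terms, together with an analogue in $L_q$, $q<\infty$.

Better estimates have been found since. Siegel and Xu [19] treated smoothly parametrized sets $K$. Li and Siegel [4] bounded the error in a Hilbert space by the entropy numbers of $K^c$. Bounds in general norms follow from vector balancing [1]. For neural networks in the uniform norm, the optimal exponents were obtained in [7, 18], building on Matoušek [9, 10].

These theorems select elements $\phi_i$ for one given $f$. We ask for a selection that also serves every subsum of (1), every change of signs, and more generally the whole set
$$Z=\Big\{\sum_i g_ic_i\phi_i:\ |g_i|\le1\Big\}.$$
When $\dim X=d$, such a set is a zonoid. Reis and Rothvoss [15] recently proved that it can be approximated within a factor $1+\eta$ by a sum of $O(d/\eta^2)$ segments. We replace the dimension by an approximate notion of linear dependence,
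$$\gamma_n(K):=\sup_{\phi_1,\dots,\phi_n\in K}\ \min_{\sum|a_i|=1}\Big\|\sum_{i=1}^n a_i\phi_i\Big\|, \tag{2}$$
and show that $O(n)$ terms serve all of $Z$ with error $O(\gamma)$ for any $\gamma>\gamma_n(K)$. Nothing is assumed about the geometry of $X$ or the decay of $\gamma_n$. As far as I know, this simultaneous statement is new.

We use four known facts. Below, $\xi$ is uniformly distributed on $\{-1,1\}^m$.

(A) *Bounded differences.* If $S(\xi)$ changes by at most 2 when one sign is changed, then each of the events $S-E(S)\ge tm$ and $S-E(S)\le-tm$ has probability $\le e^{-t^2m/2}$ for $t>0$.

(B) *Pajor's form of the Sauer–Shelah lemma* [12]. For $A\subset\{-1,1\}^m$, there are at least $|A|$ sets $I\subset\{1,\dots,m\}$ on which the vectors of $A$ realize all sign patterns.

(C) *The Mendelson–Vershynin theorem* [11, Theorem 1]. Say that $F\subset\mathbf R^m$ $\tau$-*shatters* a set $J$ of indices if there are levels $s_i$, $i\in J$, such that for every $I\subset J$ some $u\in F$ has $u_i\ge s_i+\tau$ on $I$ and $u_i\le s_i-\tau$ on $J\setminus I$. There are absolute constants $0<c\le1$ and $C_1$ with the following property. If $0<\delta<1$ and $F\subset[-1,1]^m$ does not $c\delta$-shatter any $p$ indices, then $F$ has a $\delta$-net of at most $(2/\delta)^{C_1p}$ points in the norm $(m^{-1}\sum u_i^2)^{1/2}$.

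(D) *The minimax theorem.* Continuous affine functions on a compact convex set are all $\le0$ at some common point, provided that each finite convex combination of them is $\le0$ somewhere.

In 2 we state the main theorem and prove two lemmas on finite systems of vectors. In 3 we complete the proof and compare the theorem with earlier estimates. Neural networks are treated in 4, and lower estimates in 5.

## 2

It is useful to allow integrals in (1). We assume that $\|x\|=\sup_{\lambda\in\Lambda}\lambda(x)$ for a countable set $\Lambda\subset X^*$. We may take $\Lambda$ symmetric and closed under rational convex combinations. Let $(\Omega,\mu)$ be a probability space, and let $\phi:\Omega\to K$ be such that all the functions in
$$\mathcal H:=\{\lambda\circ\phi:\lambda\in\Lambda\}$$
are measurable. We assume that for each bounded measurable $g$ there is an $f_g\in X$ with $\lambda(f_g)=\int g\,\lambda(\phi)\,d\mu$ for all $\lambda\in\Lambda$. Put
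$$Z:=\{f_g:|g|\le1\},\qquad U:=\{x\in X:\|x\|\le1\}.$$

This covers Bochner integrals in separable spaces. It also covers (1) in an arbitrary $X$: pass to the closed span of the $\phi_i$, and give mass $|c_i|$ to $(\operatorname{sign}c_i)\phi_i$. The signs do not affect (2), and $f=f_1$.

**THEOREM 1.** *Let $0<\eta\le1$ and $\gamma>\gamma_n(K)$. There are $N\le C\eta^{-12}n$ elements $\phi_i=\phi(\omega_i)$ and weights $w_i>0$, $\sum_{i=1}^Nw_i=1$, for which the set $Z_N:=\{\sum_{i=1}^N a_i\phi_i:|a_i|\le w_i\}$ satisfies*
$$Z\subset(1+\eta)Z_N+C\gamma U,\qquad Z_N\subset(1+\eta)Z+C\gamma U, \tag{3}$$
*and, in addition,*
$$\Big\|f_1-\sum_{i=1}^Nw_i\phi_i\Big\|\le C\gamma. \tag{4}$$
*Here $C$ is an absolute constant.*

The main assertion is (3). The estimate (4) shows that the original element is approximated, as in [8], without increasing the sum of the absolute values of the coefficients.

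For the rest of this section, let $\gamma>0$, $x_1,\dots,x_m\in X$, and $Ta:=\sum a_ix_i$. We suppose that
$$\text{every set of $n$ indices supports a vector $a$ with }\|a\|_1=1,\ \|Ta\|\le\gamma. \tag{5}$$
The set
$$B:=\{(\lambda(x_i))_{i=1}^m:\lambda\in X^*,\ \|\lambda\|\le1\}$$
is compact, convex and symmetric, and its support function is $\|Ta\|$. For $u\in\mathbf R^m$ we write $|u|:=(|u_i|)_{i=1}^m$.

**LEMMA 1.** *There are absolute constants $\theta_0>0$, $C_0\ge1$ such that, for $0<\theta\le\theta_0$ and $m\ge\theta^{-9}n$, at least $2^me^{-\theta^2m}$ sets $I\subset\{1,\dots,m\}$ satisfy*
$$(1-\theta)\sum_{i\in I}|u_i|-(1+\theta)\sum_{i\notin I}|u_i|\le C_0m\gamma\qquad\text{for all }u\in B. \tag{6}$$

*Proof.* Put $\delta:=\theta^4$, $t:=c\delta/(2\gamma)$, and $F:=[-1,1]^m\cap tB$. Suppose that $F$ $c\delta$-shatters $n$ indices, and let $a$ be supported on them. Using the sign patterns of $a$ and $-a$, we find $u,u'\in F$ with
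$$2c\delta\|a\|_1\le\langle a,u-u'\rangle\le2t\|Ta\|.$$
Thus $\|Ta\|\ge2\gamma\|a\|_1$, contrary to (5).

By (C), $F$ has a $\delta$-net of at most $(2/\delta)^{C_1n}$ points, which we may take in the cube. By (A), the inequality $\max_{u\in F}\langle\xi,u\rangle\le2\delta m$ fails with probability at most $(2/\delta)^{C_1n}e^{-\delta^2m/2}$. This is $\le1/2$ for small $\theta_0$, since $\delta^2m\ge n/\theta$.

The support function of the intersection $F$ is
$$\max_{u\in F}\langle\xi,u\rangle=\min_{r\in\mathbf R^m}\big(\|r\|_1+t\|T(\xi-r)\|\big).$$
So for at least half of all $\xi$ there is an $r$ with
$$\|r\|_1\le2\delta m,\qquad\|T(\xi-r)\|\le C_0m\gamma,\qquad C_0:=4/c.$$
Round the coordinates of $r$ towards zero to obtain $z\in\theta\mathbf Z^m$. Then
$$|\langle\xi-z,u\rangle|\le\theta\|u\|_1+C_0m\gamma,\qquad u\in B. \tag{7}$$
The integer vector $z/\theta$ has $l_1$ norm at most $sm$, where $s:=2\theta^3$. For small $\theta_0$, the number of such vectors is at most
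$$\sum_{y\in\mathbf Z^m}s^{\|y\|_1-sm}=\Big(s^{-s}\,\frac{1+s}{1-s}\Big)^m\le\frac12e^{\theta^2m}.$$
Hence one and the same $z$ satisfies (7) for all $\xi$ in a set $A$ with $|A|\ge2^me^{-\theta^2m}$.

Let $I$ be any of the sets supplied by (B), and let $u\in B$. Choose $\xi,\xi'\in A$ with $\xi_iu_i=|u_i|=-\xi_i'u_i$ on $I$. By (7),
$$2\sum_{i\in I}|u_i|-2\sum_{i\notin I}|u_i|\le\langle\xi-\xi',u\rangle\le2\theta\|u\|_1+2C_0m\gamma.$$
This is (6). ∎

In finite dimensions and without the additive term, an estimate of this kind is the starting point of Reis and Rothvoss [15, Theorem 17], who prove it by Minkowski subtraction. The link between sign averages and copies of $l_1^n$ goes back to Elton [3]. For related uses of shattering in convex geometry, see [17].

The inequality (6) is linear in $|u|$, so it passes to the convex hull of the vectors $|u|$. This allows a second application of (C), which turns a rare one-sided estimate into a typical two-sided one. Put
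$$\theta_m:=(n/m)^{1/12}.$$

**LEMMA 2.** *There are absolute constants $M,C_2$ such that, for $m\ge Mn$, at least half of all $\xi$ have the following property. With $I:=\{i:\xi_i=-1\}$, there is a vector $\chi=(\xi_iv_i)_{i=1}^m$ such that $0\le v_i\le1$, $\sum_{i\in I}v_i\ge m/6$, and*
$$\max\big(|\langle\chi,u\rangle|,\ |\langle\chi,|u|\rangle|\big)\le C_2\Big(\theta_m\sum_{i\in I}|u_i|+m\gamma\Big),\qquad u\in B. \tag{8}$$

*Proof.* Write $\theta:=\theta_m$. It is small when $M$ is large. Put
$$\tau:=c\theta,\qquad\vartheta:=\tau/8,\qquad p:=\lceil\vartheta^{-9}n\rceil,\qquad \ell_0:=3C_0\gamma/\tau,$$
and let $B':=\operatorname{conv}\{|u|:u\in B\}$.

We claim that neither $B/\ell_0$ nor $B'/\ell_0$ $\tau$-shatters $p$ indices with levels satisfying $|s_i\pm\tau|\le1$. For $B/\ell_0$ this follows from (5) as before, because $\tau\ell_0>\gamma$. Suppose that $B'/\ell_0$ shatters such a set $J$, and apply Lemma 1 to the $x_i$, $i\in J$, with the parameter $\vartheta$. By (A), the inequality
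$$\sum_{i\in J'}s_i-\sum_{i\in J\setminus J'}s_i\ge-2\vartheta p$$
fails for at most a proportion $e^{-2\vartheta^2p}$ of the sets $J'\subset J$. It therefore holds for one of the sets $J'$ given by Lemma 1. Take $y\in B'$ with $y_i/\ell_0\ge s_i+\tau$ on $J'$ and $y_i/\ell_0\le s_i-\tau$ on $J\setminus J'$. Then
$$C_0p\gamma\ge(1-\vartheta)\sum_{J'}y_i-(1+\vartheta)\sum_{J\setminus J'}y_i\ge\ell_0(\tau-3\vartheta)p=\tfrac{15}8C_0p\gamma.$$
This contradiction proves the claim.

Truncate all coordinates of the vectors in $B/\ell_0$ and $B'/\ell_0$ to $[-1,1]$. If a truncated set $\tau$-shatters some indices, then $|s_i\pm\tau|\le1$, and the original set shatters them with the same levels. By the claim and (C), both truncated sets have $\theta$-nets of at most $(2/\theta)^{C_1p}$ points.

Let $\psi$ be equal to 1 on $[0,1/2]$, equal to 0 on $[1,\infty)$, and linear in between. The function
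$$\Psi(t_1,t_2,t_3):=(t_1+t_2-t_3)\,\psi(|t_1|+|t_2|+|t_3|)$$
is Lipschitz, is bounded by 1, and does not change when its arguments are truncated. Applying it coordinatewise, we see that
$$G:=\{\Psi(u/\ell_0,y/\ell_0,y'/\ell_0):u\in B,\ y,y'\in B'\}$$
has an $O(\theta)$-net of at most $(2/\theta)^{3C_1p}$ points of the cube. Now $p=O(\theta^3m)$ and $\theta^2m=\theta^{-10}n$. So if $M$ is large, (A) shows that at least half of all $\xi$ satisfy
$$|I|\ge m/3,\qquad\sup_{z\in G}\langle\xi,z\rangle\le C_3\theta m, \tag{9}$$
with an absolute $C_3$. Fix such a $\xi$.

The vectors $\chi=(\xi_iv_i)$ with $0\le v_i\le1$ and $\sum_Iv_i\ge m/6$ form a compact convex set. Condition (8) is a family of affine inequalities for $\chi$, one for each of the vectors $u$, $|u|$, $-|u|$, $u\in B$. A convex combination of these inequalities has the form
$$\langle\chi,u+y-y'\rangle\le C_2\Big(\theta\sum_I\bar Y_i+m\gamma\Big), \tag{10}$$
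where $u\in B$, $y,y'\in B'$, and $\bar Y\ge Y:=|u|+y+y'$ coordinatewise. By (D), it suffices to satisfy each inequality (10) separately.

To do so, take
$$\ell:=\ell_0+\frac{12}m\sum_IY_i,\qquad v_i:=\psi(Y_i/\ell).$$
At most $m/6$ indices in $I$ have $Y_i>\ell/2$, so $\sum_Iv_i\ge m/6$. Since $\ell\ge\ell_0$, and $B,B'$ are convex and contain 0, the vector $\Psi(u/\ell,y/\ell,y'/\ell)$ belongs to $G$. By (9),
$$\langle\chi,u+y-y'\rangle\le C_3\theta m\ell=\frac{3C_0C_3}c\,m\gamma+12C_3\theta\sum_IY_i.$$
This gives (10) with an absolute $C_2$. ∎

## 3

All measures in this section are finite and non-negative. We write $\nu(h):=\int h\,d\nu$ and $|\nu|:=\nu(\Omega)$. A measure $\sum_{i=1}^mw_i\delta_{\omega_i}$ with $w_i>0$ is said to have $m$ *terms*. We call $w$ an $(\alpha,\beta)$-*approximant* of $\nu$ if
$$\max\big(|w(h)-\nu(h)|,\ \big|w(|h|)-\nu(|h|)\big|\big)\le\alpha\,\nu(|h|)+\beta,\qquad h\in\mathcal H.$$
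An $(\alpha',\beta')$-approximant of such a $w$ is an $(\alpha'',\beta'')$-approximant of $\nu$, where
$$1+\alpha''=(1+\alpha)(1+\alpha'),\qquad\beta''=(1+\alpha')\beta+\beta'. \tag{11}$$

Lemma 2 gives two operations. The first makes a fixed fraction of the mass discrete, and the second removes a fixed fraction of the terms. Repeating only the second would cost $O(\gamma)$ at each of an unbounded number of steps. Combining them makes the additive errors a geometric series.

**LEMMA 3.** *There are absolute constants $C_4$ and $0<\kappa<1$ such that the following holds for $\gamma>\gamma_n(K)$, $m\ge4Mn$, and every probability measure $\nu$ on $\Omega$.*

(a) *There are a measure $w$ with at most $m$ terms and a measure $\nu_1\le\nu$, $|\nu_1|\le15/16$, such that $w+\nu_1$ is a $(C_4\theta_m,C_4\gamma)$-approximant of $\nu$.*

(b) *If $\nu$ has $m$ terms, then it has a $(C_4\theta_m,C_4\gamma)$-approximant with at most $(1-\kappa)m$ terms.*

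*Proof.* (a) Let $\omega_1,\dots,\omega_m$ be independent with distribution $\nu$, and apply Lemma 2 to $x_i=\phi(\omega_i)$. Since $K$ is bounded and $\gamma>0$, we can make $\chi$ rational if we replace $m/6$ by $m/8$ and $C_2$ by $2C_2$. We keep (8) only for the vectors $u=(h(\omega_i))_i$, $h\in\mathcal H$.

For each $\xi$, let $\chi$ be the first vector, in a fixed enumeration of $\mathbf Q^m$, that meets these relaxed requirements. Put $\chi=0$ if there is none. Then $\chi$ is a measurable function of $\omega_1,\dots,\omega_m$, and it always satisfies the relaxed form of (8).

For some fixed $\xi$ we have $\chi\ne0$ with probability $\ge1/2$, hence $E\sum_I|\chi_i|\ge m/16$. By Fubini's theorem we can fix the points $\omega_i$, $i\notin I$, so that this remains true when $E$ is taken over the other points only. With this meaning of $E$, define
$$w:=\frac1m\sum_{i\notin I}E(\chi_i)\,\delta_{\omega_i},\qquad\nu'(S):=\frac1mE\sum_{i\in I}|\chi_i|\,1_S(\omega_i).$$
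Then $w\ge0$ and $|\nu'|\ge1/16$. Also $\nu'\le\nu$, because $|\chi_i|\le1$. Taking expectations in (8), we find that both $|w(h)-\nu'(h)|$ and $|w(|h|)-\nu'(|h|)|$ are at most $2C_2(\theta_m\nu(|h|)+\gamma)$. It remains to put $\nu_1:=\nu-\nu'$.

(b) Write $\nu=\sum w_i\delta_{\omega_i}$ with $w_1\le\dots\le w_m$, and let $p:=\lceil m/2\rceil$. For $i\le p$ we have $w_i\le2/m$. Put $x_i:=(mw_i/2)\phi(\omega_i)$ for these $i$. Multiplying the vectors by numbers in $(0,1]$ preserves (5), since we may divide the $a_i$ by these numbers and normalize.

Let $P$ be the symmetric convex set of all $\chi\in[-1,1]^p$ for which the left side of (8) is at most $C_2(2\theta_m\|u\|_1+m\gamma)$ for every $u\in B$. For a set $J$ of at most $p/2$ indices, define
$$S_J(\xi):=\max\{\langle\xi,\chi\rangle:\chi\in P,\ \chi=0\text{ on }J\}\ge0.$$
Apply Lemma 2 to the indices outside $J$, of which there are at least $p/2\ge m/4$. It gives $S_J\ge p/12$ with probability $\ge1/2$, so $E(S_J)\ge p/24$. By (A), the event $S_J\le p/48$ has probability at most $e^{-p/4608}$.

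There are at most $(e/\kappa')^{\kappa'p}$ sets $J$ with $|J|\le\kappa'p$. Hence, for a small absolute $\kappa'>0$, some $\xi$ satisfies $S_J(\xi)>p/48$ for all of them.

Let $\chi$ maximize $\langle\xi,\chi\rangle$ on $48P\cap[-1,1]^p$. The maximum is at most $p$. Put $J:=\{i:|\chi_i|=1\}$. If $|J|\le\kappa'p$, there is a $\chi'\in48P$ that vanishes on $J$ and has $\langle\xi,\chi'\rangle>p$. A small move from $\chi$ towards $\chi'$ stays in $48P\cap[-1,1]^p$ and increases the scalar product, which is impossible. Thus $|J|>\kappa'p$.

Replacing $\chi$ by $-\chi$ if necessary, we have $\chi_i=-1$ for at least $\kappa'm/4$ indices. Change $w_i$ to $(1+\chi_i)w_i$ for $i\le p$. Since $\chi\in48P$, the new measure is a $(192C_2\theta_m,96C_2\gamma)$-approximant of $\nu$. We may take $\kappa:=\kappa'/4$. ∎

The maximization in (b) is the argument of Eldan and Singh [2]; see also [16]. Modifying only the smaller weights is a device used by Siegel [18]. Part (a) is a variant of the double sample method of Vapnik and Chervonenkis.

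*Proof of Theorem 1.* Put $\beta:=129C_4\gamma$ and $\eta':=\eta/40$, and fix
$$R\ge\max\Big(2\beta/\eta',\ \sup_{x\in K}\|x\|\Big).$$
To control total masses, replace $X$ by $X\oplus\mathbf R$ with the norm $\|x\|+R|t|$, and replace $\phi$ by $(\phi,1)$. The new class $\mathcal H$ consists of the functions $h+rR$, with $h$ in the old class and $r\in[-1,1]$ rational.

We have $\gamma_{2n}(K\times\{1\})\le\gamma_n(K)$. Indeed, split $2n$ elements into two groups of $n$, and let $a,a'$ be minimizing vectors in (2) for these groups. Some combination $sa+s'a'$ with $|s|+|s'|=1$ has coordinate sum zero, and this is the required vector. So after doubling $n$ we may use Lemma 3 in the new space.

Starting from an integer $N_0$, define
$$m_j:=\lfloor\kappa N_j/2\rfloor,\qquad N_{j+1}:=N_j+m_j,\qquad\alpha_j:=C_4\theta_{m_j}.$$
For large $N_0$ the $m_j$ grow geometrically, and $\sum\alpha_j=O((n/N_0)^{1/12})$. We can therefore choose $N_0=O(\eta^{-12}n)$ so that $m_0\ge4Mn$ and $\sum\alpha_j\le\eta/100$.

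Fix a large integer $j_0$. Put $\eta_{j_0}:=0$, $\beta_{j_0}:=2R$, and for $j<j_0$,
$$1+\eta_j:=(1+\alpha_j)^2(1+\eta_{j+1}),\qquad\beta_j:=\tfrac{31}{32}\beta_{j+1}+4C_4\gamma.$$
All the $\eta_j$ are at most $e^{\eta/50}-1\le\eta'$. If $j_0$ is large enough, then $\beta_0\le\beta$.

We show by downward induction on $j$ that every measure $\nu$ has an $(\eta_j,\beta_j|\nu|)$-approximant with at most $N_j$ terms. For $j=j_0$ the zero measure will do, since $|h|\le2R$.

Let $j<j_0$. By homogeneity we may assume $|\nu|=1$. Apply Lemma 3(a) with $m=m_j$, and then the induction hypothesis to $\nu_1$. Since $\nu_1\le\nu$, the sum $w$ of the two discrete measures is an $(\alpha_j+\eta_{j+1},\beta')$-approximant of $\nu$, where
$$\beta':=\tfrac{15}{16}\beta_{j+1}+C_4\gamma.$$
It has at most $m_j+N_{j+1}\le(1+\kappa)N_j$ terms. Testing with the constant function $R$ gives $|w|\le2+\beta'/R$.

If $w$ has more than $N_j$ terms, apply Lemma 3(b) to $w/|w|$ and multiply the result by $|w|$. At most $(1-\kappa^2)N_j$ terms remain. By (11), in either case the first error parameter is at most $\eta_j$. The second is at most
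$$(1+\alpha_j)\beta'+C_4\gamma(2+\beta'/R)\le\tfrac{31}{30}\beta'+2C_4\gamma\le\beta_j.$$
This completes the induction.

In particular, $\mu$ has an $(\eta',\beta)$-approximant $\nu=\sum_{i=1}^Nb_i\delta_{\omega_i}$ with $N\le N_0$. Therefore
$$(1-\eta')\mu(|h|)-\beta\le\nu(|h|)\le(1+\eta')\mu(|h|)+\beta, \tag{12}$$
and $|\mu(h)-\nu(h)|\le2\eta'\nu(|h|)+2\beta$.

We now return from functions $h$ to elements of the space. If $W$ is a compact convex set, then (D) gives
$$\operatorname{dist}(x,W)=\sup_{\lambda\in\Lambda}\Big(\lambda(x)-\max_{y\in W}\lambda(y)\Big). \tag{13}$$
Applying this in $X\oplus\mathbf R$, we find numbers $b_i'$ with $|b_i'-b_i|\le2\eta'b_i$ and
$$\Big\|f_1-\sum b_i'\phi_i\Big\|+R\Big|1-\sum b_i'\Big|\le2\beta.$$
Set $w_i:=b_i'/\sum_lb_l'$. By the choice of $R$, this normalization moves $\sum b_i'\phi_i$ by at most $2\beta$. This proves (4).

We also have $|1-\sum b_i'|\le\eta'$, so $|w_i/b_i-1|\le4\eta'$. For $w:=\sum w_i\delta_{\omega_i}$, (12) now yields
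$$\mu(|h|)\le(1+\eta)w(|h|)+2\beta,\qquad w(|h|)\le(1+\eta)\mu(|h|)+2\beta.$$
For $h=\lambda\circ\phi$ in the original class, $\mu(|h|)$ and $w(|h|)$ are the maxima of $\lambda$ on $Z$ and on $Z_N$. Formula (13) holds for multiples of $Z$ as well, by (D) applied to the weak-star compact unit ball of $L_\infty(\mu)$. Both inclusions (3) follow. ∎

The following elementary estimates show what Theorem 1 gives in familiar situations.

**COROLLARY.** *The conclusions of Theorem 1 hold, with another absolute constant $C$, whenever $\gamma$ exceeds one of the following quantities:*

(i) *$\varepsilon_n(K)\,n^{-1/2}$, if $X$ is a Hilbert space;*

(ii) *$\sqrt r\,\varepsilon_n(K)^{2/r}n^{-1/2}$ with $r:=\max(q,2)$, if $X$ is $L_q$ of a probability measure, $1\le q<\infty$, the functions in $K$ are bounded by 1, and $\varepsilon_n$ is measured in $L_2$;*

(iii) *$\varepsilon_{2^n}(K^c)$, for arbitrary $X$.*

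*Proof.* Among $3n$ elements distributed over $n$ sets of diameter $\le\varepsilon$, there are $n$ disjoint pairs, each lying in one set. Let $y_1,\dots,y_n$ be their differences. In a Hilbert space, some choice of signs gives $\|\sum\pm y_j\|\le\varepsilon\sqrt n$. The absolute values of the coefficients add up to $2n$, so $\gamma_{3n}(K)\le\varepsilon_n(K)n^{-1/2}/2$.

In case (ii) we have $\|y_j\|_r\le2\varepsilon^{2/r}$. Khintchine's inequality gives signs with $\|\sum\pm y_j\|_q\le2\sqrt{rn}\,\varepsilon^{2/r}$, and we again divide by $2n$.

For (iii), let $m=6n$ and $\varepsilon>\varepsilon_{2^n}(K^c)$. For at least $2^{m-n}$ sign vectors, the sums $m^{-1}\sum\xi_i\phi_i$ lie in one set of diameter $\le\varepsilon$. By (A), at most $2^me^{-m/8}<2^{m-n}$ sign vectors differ from a given one in $\le m/4$ places. So two of our sign vectors differ in more than $m/4$ places. Subtracting their sums gives $\gamma_{6n}(K)\le2\varepsilon$. ∎

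In cases (i) and (ii), the estimate (4) alone gives Theorems 1 and 2 of [8], up to constant factors in the error and in the number of terms. Case (iii) gives, in every space and for all of $Z$, the entropy bound of [4]. At the other extreme, let $\Omega$ be finite and let $Z$ span a space $X$ of dimension $d$. Then $\gamma_{d+1}(K)=0$, and for small $\gamma$ the term $C\gamma U$ is contained in $\eta Z$. Thus (3) recovers the theorem of [15], with a worse dependence on $\eta$.

## 4

Let $D$ be the unit ball of $\mathbf R^d$. Let $\sigma_0$ be the indicator of $[0,\infty)$, and put $\sigma_k(t):=t^k\sigma_0(t)$ for $k=1,2,\dots$. We take $\Omega:=S^{d-1}\times[-1,1]$ and
$$\mathscr A_k:=\{\sigma_k(v\cdot x+b):(v,b)\in\Omega\}\subset L_\infty(D).$$
For a Borel probability measure $\mu$ on $\Omega$, consider the functions
$$f_g(x)=\int_\Omega g(v,b)\,\sigma_k(v\cdot x+b)\,d\mu(v,b),\qquad|g|\le1. \tag{14}$$
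Rahimi and Recht [14] studied classes of this form by random sampling, which gives errors of order $n^{-1/2}$. The assumptions of 2 hold by Fubini's theorem, with $\Lambda$ a countable dense subset of the unit ball of $L_1(D)$.

**THEOREM 2.** *Let $d\ge1$, $k\ge0$, $0<\eta\le1$. For every $\mu$ and $n$ there are points $(v_i,b_i)\in\Omega$ and weights $w_i\ge0$, $\sum_{i=1}^nw_i=1$, such that each function (14) satisfies*
$$\Big\|f_g-\sum_{i=1}^na_i\sigma_k(v_i\cdot x+b_i)\Big\|_{L_\infty(D)}\le Cn^{-\frac12-\frac{2k+1}{2d}} \tag{15}$$
*with some coefficients $|a_i|\le(1+\eta)w_i$. The constant $C$ depends only on $d,k,\eta$.*

For $k=0$, Makovoz [8] proved the order $n^{-1/2-1/(q^*d)}$ in $L_q$, $q<\infty$, where $q^*$ is the least even integer $\ge q$. The order (15) is known when the hidden parameters $(v_i,b_i)$ may depend on the function [7, 18]. Even then, for coefficients bounded in $l_1$, the exponent cannot be increased [19]. Fixed, well distributed parameters are known to give this order in $L_2$ for a Sobolev class [5]. In Theorem 2 the norm is uniform, $\mu$ is arbitrary, and only the outer coefficients depend on $g$.

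For $k=0$ and the norm of $L_q$, $q<\infty$, the theorem also holds for any bounded sigmoidal function. One replaces each of the $n$ steps by a sufficiently steep sigmoid.

*Proof.* By Theorem 1, it suffices to show that for large $n$
$$\gamma_n(\mathscr A_k)\le Cn^{-\frac12-\frac{2k+1}{2d}}. \tag{16}$$
This estimate is implicit in [9, 10, 18], and we follow their chaining argument. In this proof the constants depend on $d$ and $k$, and $|\cdot|$ is the Euclidean norm.

Take $n$ affine functions $A_i(x)=v_i\cdot x+b_i$ with $(v_i,b_i)\in\Omega$. By [18, Lemma 1], for each $l\ge1$ there are a set $D_l\subset D$ of at most $C2^{ld}$ points and a map $\pi_l:D\to D_l$ with two properties. First, $|x-\pi_lx|\le C2^{-l}$. Second, $\sigma_0(A_i(x))\ne\sigma_0(A_i(\pi_lx))$ for at most $2^{-l}n$ indices $i$.

Fix $l_0$ with $2^{l_0}>n$. For $x\in D$ put $z_{l_0}:=\pi_{l_0}x$, and $z_{l-1}:=\pi_{l-1}z_l$ for $2\le l\le l_0$. Then $|x-z_l|\le C2^{-l}$. Define the polynomials
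$$P_z(x):=\sum_ia_i\sigma_0(A_i(z))A_i(x)^k.$$
We have
$$\sum_ia_i\sigma_k(A_i(x))=P_{z_1}(x)+\sum_{l=2}^{l_0}(P_{z_l}-P_{z_{l-1}})(x). \tag{17}$$

The polynomial of level $l\ge1$ in (17) is determined by $z_l$. It involves at most $2^{1-l}n$ indices $i$, and for these $|A_i(z_l)|\le C2^{-l}$. Expand it in powers of the bounded variable $2^l(x-z_l)$. Its coefficients have the form $\langle a,y\rangle$ with
$$|y|\le C\sqrt n\,2^{-l(k+1/2)}.$$
At most $C2^{ld}$ vectors $y$ occur at level $l$.

We use the partial coloring theorem of Lovett and Meka [6]: given finitely many $y\in\mathbf R^n$ and numbers $t_y\ge0$ with $\sum_ye^{-t_y^2/16}\le n/16$, there is an $a\in[-1,1]^n$ with $\|a\|_1\ge n/4$ and $|\langle a,y\rangle|\le t_y|y|$ for all $y$.

Take $t_y:=\max(l-L,0)$ at level $l$. Then $\sum_ye^{-t_y^2/16}\le C2^{Ld}$, so the condition holds for an integer $L$ with $2^{Ld}$ of order $n$. For the resulting $a$, the function (17) is bounded by $C\sqrt n\,2^{-L(k+1/2)}$. Division by $\|a\|_1$ gives (16). ∎

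## 5

In Theorem 1, as in [8], the approximants are built from elements of the given expansion. For such approximants the theorem is sharp for each individual $K$.

Let $\rho_n'(K)$ be the supremum, over finite sets $K'\subset K$ and $f\in\operatorname{conv}K'$, of the error of best approximation of $f$ by linear combinations of at most $n$ elements of $K'$. Here the elements may depend on $f$, and the coefficients are unrestricted.

**THEOREM 3.** *For every bounded $K$ and every $n$,*
$$\rho_n'(K)\ge\tfrac12\gamma_{2n}(K). \tag{18}$$
*Consequently, the conclusions of Theorem 1 hold, with another absolute constant, for every $\gamma>\rho_n'(K)$.*

*Proof.* We may assume $\gamma_{2n}(K)>0$. For $0<t<\gamma_{2n}(K)$, choose $\phi_1,\dots,\phi_{2n}\in K$ with $\|\sum a_i\phi_i\|\ge t\|a\|_1$ for all $a$, and let $f$ be their mean. If we subtract from $f$ a combination of $n$ of these elements, at least $n$ coefficients remain equal to $1/(2n)$. The error is therefore at least $t/2$, which proves (18). For the last assertion, apply Theorem 1 with $2n$ and $2\gamma$. ∎

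Thus, in the worst case over expansions, selecting terms for the whole set $Z$ is no harder than selecting them for a single element, apart from constant factors in the error and in the number of terms.

The condition $|g|\le1$ cannot be relaxed to $\|g\|_{L_p(\mu)}\le1$ with $p<\infty$. Let $K$ consist of the unit vectors of $c_0$, so that $\gamma_n(K)=1/n$, and let $\mu$ be uniform on $2N$ of them. Whichever $N$ are selected, a density of norm 1 concentrated on an omitted vector gives the error $(2N)^{-1+1/p}$.

Nor can the factor $1+\eta$ be dropped from (3). For the uniform measure on the unit circle in $\mathbf R^2$ we have $\gamma_3=0$. Here $Z$ is a disk, which is not a limit of polygons with a bounded number of sides.

We have not tried to optimize the exponent 12 in Theorem 1. In finite dimensions the exponent 2 is available [15], and we do not know whether it suffices in general. Our proof also leaves open whether the elements and weights can be computed efficiently.
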